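\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newenvironment{proof}{\noindent{\it Proof :~}}{\hfill$\diamondsuit$\medskip}

\title{Performance analysis of linear positive systems with bounded time-varying delays using the static gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constant delays do not change the $L_p$-gains of a stable linear positive system, and bounded time-varying delays do not change its $L_\infty$-gain. We show how much bounded, arbitrarily fast delays can increase the other gains of a retarded positive system. Let $n$ be the number of states, and let $\beta$ be the largest product of the diagonal decay rate of a state with the bound on a delay acting on that state. We prove that the worst-case $L_p$-gain is at most $(2+\beta)^{n/p}$ times the static gain, however close the system is to instability. Exponential growth in $n$ does occur, for every $\beta>0$ and every finite $p$, already with two arbitrarily slow delays. For $p=1$, the largest possible ratio lies between $(1+\beta)^n$ and $(1+\beta)(2+\beta)^{n-1}$. It tends to one when $\beta n\log^2(2n)\to0$ and to infinity when $\beta n\to\infty$. Finally, when each delay has its own bound, it is NP-hard to approximate the worst-case $L_1$-gain within a factor $2^{n^{1-\delta}}$, for any $\delta>0$. This holds even for $\beta\le n$, where the static gain is accurate within a factor $2^{O(n\log n)}$.
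\end{abstract}

\section{Introduction}

Much of the appeal of linear positive systems \cite{Farina} comes from the fact that their performance can be read from one matrix, the static gain. This property is remarkably tolerant of delays. Stability is not affected by constant delays \cite{Haddad} or by bounded time-varying ones \cite{AitRami}, and the $L_\infty$-gain is not affected either \cite{Briat13,Shen}. Briat \cite{Briat} unified these results by input-output methods. He also obtained exact, delay-free conditions for the $L_1$- and $L_2$-gains under constant delays.

The case left unsettled in \cite{Briat} is that of time-varying delays and finite $p$. The conditions given there are sufficient, they require a rate bound $\dot h\le\eta<1$, and they inflate the delayed terms by $(1-\eta)^{-1/p}$. They therefore exclude sampling and jitter. For any fixed $\eta>0$, they also become infeasible near the stability boundary: for $\dot x=-x+(1-\mu)x(t-h(t))+u$ they require $1-\mu<(1-\eta)^{1/p}$. Briat points out that an $L_1$ result for fast delays is missing, and concludes that time variation may harm the $L_p$ behavior. The question is by how much.

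For bounded delays the gains are finite, since the system is exponentially stable \cite{Feyz}. The resulting estimates involve a decay rate and the conditioning of a Lyapunov vector, and do not compare the gain with its static value. Methods for general linear systems \cite{KaoLincoln,KaoRantzer,Shustin,Bonnet} give sufficient conditions that must be checked system by system. We are not aware of an earlier bound on the degradation that holds uniformly over positive systems.

Let $\gamma_p$ be the worst-case $L_p$-gain of a stable retarded positive system with $n$ states and bounded delays. Let $\widehat\Sigma(0)$ be its static gain, and let $\beta$ be the normalized delay of Definition \ref{def:beta}. We prove the following statements.
\begin{enumerate}[(i)]
\item The static gain determines every $L_p$-gain up to a factor that depends only on $n$ and $\beta$ (Theorem \ref{th:main}):
\[
\|\widehat\Sigma(0)\|_p\le\gamma_p\le\big[(1+\beta)(2+\beta)^{n-1}\big]^{1/p}\|\widehat\Sigma(0)\|_p .
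\]
No rate bound and no stability margin is needed.
\item The loss can be exponential in $n$ for every $\beta>0$ and $p<\infty$. For $p=1$ it can be arbitrarily close to $(1+\beta)^n$. Two arbitrarily slow delays suffice (Theorem \ref{th:lower}).
\item The delays that are harmless for the $L_1$-gain of all systems with $n$ states are those with $\beta\ll1/n$, up to a factor $\log^2(2n)$ (Theorem \ref{th:lower}).
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $\gamma_1$ within a factor $2^{n^{1-\delta}}$ when the delays have individual bounds, even if $\beta\le n$ (Theorem \ref{th:hard}).
\end{enumerate}

The delay operators have infinite $L_1$-gain, so (i) cannot come from bounding them separately. Its proof is an induction over the subsets of states. It combines an estimate in the spirit of Little's law \cite{Little} with a balance of flows across cuts, a device familiar from consensus theory \cite{Hendrickx}. The proof of (iii) uses the usual loop transformation for fast delays \cite{KaoLincoln,Bonnet}. The new ingredient is a nearly linear bound, in terms of $n$ alone, on the total variation of a positive semigroup.

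\medskip\noindent\textbf{Outline.} Section \ref{sec:prelim} sets up the problem. Upper bounds are proved in Section \ref{sec:upper}, lower bounds in Section \ref{sec:lower}, and the hardness result in Section \ref{sec:hard}.

\medskip\noindent\textbf{Notations.} Inequalities and absolute values of vectors and matrices are entrywise. The canonical basis is $(e_j)$ and $\mathds 1$ is the vector of ones. We write $\|\cdot\|_p$ for the vector $p$-norm and the norm it induces, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. For $\cS\subset\{1,\ldots,n\}$, $M_\cS$ is the principal submatrix of $M$ indexed by $\cS$, and $v_\cS$ is obtained from $v$ by setting the entries outside $\cS$ to zero. Vectors supported on $\cS$ are identified with elements of $\mathbb R^\cS$. The symbol $\lesssim$ hides an absolute constant.

\section{Preliminaries}\label{sec:prelim}

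\subsection{System definition}

We study the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=A_0x(t)+\sum_{i=1}^NA_ix(t-h_i(t))+E_uu(t),\\
y(t)&=C_0x(t)+\sum_{i=1}^NC_ix(t-h_i(t))+F_uu(t),
\end{aligned}
\end{equation}
where $x(t)\in\mathbb R^n$ and $x(t)=0$ for $t\le0$. The delays are \emph{admissible} if they are Borel functions with $0\le h_i(t)\le\bar h_i<\infty$. The system is \emph{positive} if $A_0$ is Metzler and all the other matrices are nonnegative. It is then called \emph{stable} if $M:=\sum_{i=0}^NA_i$ is Hurwitz. In this case we put
\[
W:=-M^{-1},\qquad C:=\sum_{i=0}^NC_i,\qquad \widehat\Sigma(0):=CWE_u+F_u,\qquad a_j:=-(A_0)_{jj}>0 .
\]

We use two standard tools for linear delay equations with bounded Borel histories. The first is the variation-of-constants formula \cite{Hale}. The second is the comparison principle: in a positive system, a subsolution that starts below a supersolution stays below it. This holds because the Picard iteration with kernel $e^{A_0t}$ preserves order. In particular, gains may be computed with nonnegative inputs.

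\begin{proposition}\label{prop:M}
Let $M$ be Metzler and Hurwitz. Then the following statements hold:
\begin{enumerate}[(i)]
\item $W\ge0$ and $W_{kk}>0$. Every $M_\cS$ is Hurwitz. There are $v,\xi>0$ with $Mv<0$ and $\xi^TM<0$.
\item $W_{ik}W_{kj}\le W_{ij}W_{kk}$ for all $i,j,k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement (i) is classical \cite{Berman}. Statement (ii), also well known, is an equality if $k\in\{i,j\}$. Otherwise $W_{ij}-W_{ik}W_{kj}/W_{kk}$ is an entry of $-M_\cS^{-1}\ge0$, where $\cS$ is the complement of $\{k\}$.
\end{proof}

\subsection{Norms and gains}

Signals are measured by $\|u\|_{L_p}=(\int_0^\infty\|u(t)\|_p^p\,dt)^{1/p}$, with the essential supremum when $p=\infty$.

\begin{definition}\label{def:beta}
The \emph{worst-case gain} $\gamma_p$ of \eqref{eq:sys} is the supremum of $\|y\|_{L_p}$ over all admissible delays and all inputs with $\|u\|_{L_p}\le1$. The \emph{normalized delay} is the smallest $\beta\ge0$ such that
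\[
a_j\bar h_i\le\beta\quad\text{whenever column $j$ of $A_i$ or of $C_i$ is nonzero},\qquad i=1,\ldots,N .
\]
\end{definition}
The number $\beta$ is dimensionless, and it is at most $\max_ja_j\cdot\max_i\bar h_i$.

\subsection{Reduction to one delay per state}

Let $D:=\diag(a_1,\ldots,a_n)$ and $B:=M+D\ge0$. Given Borel functions with $t-\beta/a_j\le\tau_j(t)\le t$, write $x^\tau_j(t):=x_j(\tau_j(t))$ and consider
\begin{equation}\label{eq:red}
\dot x=-Dx+Bx^\tau+f .
\end{equation}
Let $X(t,s)\ge0$ be its fundamental matrix, with $X(s,s)=I$ and $X(t,s)=0$ for $t<s$. For zero initial data, the map from $f_j$ to $x_i^\tau$ is
\[
(\mathcal G_{ij}f_j)(t)=\int_0^tX_{ij}(\tau_i(t),s)f_j(s)\,ds .
\]

\begin{proposition}\label{prop:red}
Assume that \eqref{eq:sys} is positive and stable. For all admissible delays and every locally integrable $u\ge0$, there are functions $\tau_j$ as above such that $0\le y\le C\bar x^\tau+F_uu$. Here $\bar x$ solves \eqref{eq:red} with $f=E_uu$ and zero initial data.
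\end{proposition}
\begin{proof}
Let $x\ge0$ solve \eqref{eq:sys}, and let $\tau_j(t)$ be the largest maximizer of $x_j$ on $[t-\beta/a_j,t]$. This function is upper semicontinuous, hence Borel. Every value of $x_j$ that enters \eqref{eq:sys} at time $t$ is at most $x_j^\tau(t)$. Thus $\dot x\le-Dx+Bx^\tau+E_uu$ and $y\le Cx^\tau+F_uu$. Comparison gives $x\le\bar x$.
\end{proof}

\section{Performance of linear positive systems with bounded delays}\label{sec:upper}

In Sections \ref{sec:general} and \ref{sec:small}, the matrix $M$ is Metzler and Hurwitz and the functions $\tau_j$ are fixed. We also fix an output index $o$ and set $w^T:=e_o^TW\ge0$. Then
\begin{equation}\label{eq:balance}
e_o^T+w^TB=w^TD .
\end{equation}

\subsection{$L_1$ analysis -- the general case}\label{sec:general}

We first bound the free response of a subsystem that starts from a constant supersolution.

\begin{proposition}\label{prop:sojourn}
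Let $v\ge0$ satisfy $Mv\le0$, let $\cS\ne\emptyset$ and let $s\ge0$. Let $\zeta$ be the function supported on $\cS$ that equals $v_\cS$ for $t\le s$ and solves
\[
\dot\zeta=-D_\cS\zeta+B_\cS\zeta^\tau,\qquad t\ge s .
\]
Then $0\le\zeta\le v_\cS$ and
\begin{equation}\label{eq:sojourn}
\int_s^\infty\zeta^\tau(t)\,dt\le(1+\beta)(-M_\cS)^{-1}v_\cS .
\end{equation}
\end{proposition}
\begin{proof}
Let $z$ solve the same problem with the constant delays $\beta/a_j$. Since $M_\cS v_\cS\le0$, we have $z\le v_\cS$. Time invariance and comparison then give $z(\cdot+\theta)\le z$ for all $\theta\ge0$, so $z$ is nonincreasing. It is therefore a supersolution of the equation for $\zeta$. Hence $\zeta\le z$ and $\zeta_j^\tau(t)\le z_j(t-\beta/a_j)$.

For $T>s$, put $Y_j:=\int_s^Tz_j(t-\beta/a_j)\,dt$. Then $D_\cS Y\le\beta v_\cS+D_\cS\int_s^Tz$. Integrating the equation for $z$ gives $D_\cS\int_s^Tz\le v_\cS+B_\cS Y$. Thus $-M_\cS Y\le(1+\beta)v_\cS$. Multiply by $(-M_\cS)^{-1}\ge0$ and let $T\to\infty$.
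\end{proof}

\begin{proposition}\label{prop:L1}
The $L_1$-gain of $\mathcal G_{oj}$ is at most $\kappa W_{oj}$ for each of the two values
\[
\kappa=(1+\beta)(2+\beta)^{n-1}\qquad\text{and}\qquad\kappa=(1+\beta)\,\frac{\tr W}{W_{jj}} .
\]
\end{proposition}
\begin{proof}
Fix a horizon $t_f$. For a history $\varphi$ at time $s\in[0,t_f]$, let $J_s(\varphi):=\int_s^{t_f}x_o^\tau(t)\,dt$, where $x$ solves \eqref{eq:red} with $f=0$ and history $\varphi$. The functional $J_s$ is linear and monotone. Let $m_j(s)$ be its value at the constant history $e_j$, and put
\[
\lambda_j(s):=\int_s^{t_f}X_{oj}(\tau_o(t),s)\,dt .
\]
These functions are bounded, $m(t_f)=0$, and $0\le\lambda\le m$ by comparison. By Tonelli's theorem, it suffices to prove $m_j(s)\le\kappa w_j$ for all $s$ and $t_f$.

\smallskip\noindent\textbf{A balance inequality.} Take $v$, $\cS$, $s$ and $\zeta$ as in Proposition \ref{prop:sojourn}, and let $T\in[s,t_f]$. On $[s,T]$, the function $\zeta$ solves the full system \eqref{eq:red} with $f_i=0$ for $i\in\cS$ and $f_i=-(B\zeta^\tau)_i$ for $i\notin\cS$. Continue it after $T$ as a solution of \eqref{eq:red} with $f=0$. Variation of constants gives
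\[
\int_s^T\zeta_o^\tau\,dt+J_T\big(\zeta|_{(-\infty,T]}\big)=m(s)^Tv_\cS-\int_s^T\sum_{i\notin\cS}\lambda_i\,(B\zeta^\tau)_i\,dt .
\]
Since $\zeta\le v_\cS$ up to time $T$, we obtain
\begin{equation}\label{eq:key}
m(s)^Tv_\cS\le m(T)^Tv_\cS+\int_s^T\sum_{j\in\cS}g_j(t)\zeta_j^\tau(t)\,dt,\qquad g_j:=(e_o)_j+\sum_{i\notin\cS}\lambda_iB_{ij}.
\end{equation}
Suppose that $K\ge1$ and that $\lambda_i\le Kw_i$ on an interval $[s,T_*)$ for all $i\notin\cS$. By \eqref{eq:balance}, on this interval and for $j\in\cS$,
\[
0\le g_j\le K\Big((e_o)_j+\sum_{i\notin\cS}w_iB_{ij}\Big)=K\,(-w_\cS^TM_\cS)_j .
\]
Together with \eqref{eq:sojourn}, this yields
\begin{equation}\label{eq:inflow}
\int_s^{T_*}\sum_{j\in\cS}g_j\zeta_j^\tau\,dt\le K(1+\beta)\,w^Tv_\cS .
\end{equation}
The matrix $M_\cS$ has cancelled. This is why no stability margin appears in the result.

When $\cS=\{1,\ldots,n\}$, the hypothesis on $\lambda$ is empty. Taking $K=1$ and $T=T_*=t_f$, we find
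\begin{equation}\label{eq:full}
m(s)^Tv\le(1+\beta)\,w^Tv\qquad\text{whenever }v\ge0\text{ and }Mv\le0 .
\end{equation}

\smallskip\noindent\textbf{The first value of $\kappa$.} Fix $v>0$ with $Mv\le0$, and put $K_k:=(1+\beta)(2+\beta)^{n-k}$. We prove by downward induction on $k$ that
\begin{equation}\label{eq:ind}
m(s)^Tv_\cS\le K_k\,w^Tv_\cS\qquad\text{for all }s\in[0,t_f]\text{ and all }\cS\text{ with }|\cS|=k .
\end{equation}
The case $k=n$ is \eqref{eq:full}. Assume the claim for $k+1$, and fix $s$ and a set $\cS$ of size $k$. The set
\[
\mathcal T:=\{t\in[s,t_f]:\ m(t)^Tv_\cS\le K_{k+1}w^Tv_\cS\}
\]
contains $t_f$. Let $T_*$ be its infimum. For $t\in[s,T_*)$ and $i\notin\cS$, the induction hypothesis for $\cS\cup\{i\}$ gives
\[
m_i(t)v_i\le K_{k+1}\big(w^Tv_\cS+w_iv_i\big)-m(t)^Tv_\cS\le K_{k+1}w_iv_i .
\]
Hence $\lambda_i\le K_{k+1}w_i$ on $[s,T_*)$, and \eqref{eq:inflow} holds with $K=K_{k+1}$. Apply \eqref{eq:key} along a sequence of times $T\in\mathcal T$ converging to $T_*$. The integrand is bounded, so
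\[
m(s)^Tv_\cS\le K_{k+1}w^Tv_\cS+K_{k+1}(1+\beta)w^Tv_\cS=K_k\,w^Tv_\cS .
\]
This proves \eqref{eq:ind}. The case $\cS=\{j\}$ reads $m_j\le K_1w_j$.

\smallskip\noindent\textbf{The second value of $\kappa$.} Take $v=We_j$ in \eqref{eq:full}. By Proposition \ref{prop:M}(ii),
\[
m_j(s)W_{jj}\le(1+\beta)\sum_kW_{ok}W_{kj}\le(1+\beta)W_{oj}\tr W,
\]
as required.
\end{proof}

Read backward in time, $\lambda$ is the content of a compartmental network fed at a constant rate, and $m$ also counts the material in transit. The induction says that while a set of compartments is overfull, no compartment outside it can be. This limits the flow into that set.

\subsection{$L_1$ analysis -- the small delay case}\label{sec:small}

For $n>1$, the constants of Proposition \ref{prop:L1} do not tend to one as $\beta\to0$. To obtain one that does, we need the following delay-free estimate.

\begin{proposition}\label{prop:var}
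There is an absolute constant $c_0$ such that every Metzler and Hurwitz matrix $M\in\mathbb R^{n\times n}$ satisfies
\[
\sum_{i=1}^n\Big(1+\int_0^\infty\big|(Me^{Mt})_{ii}\big|\,dt\Big)\le\Lambda_n:=c_0\,n\log^2(2n).
\]
\end{proposition}
\begin{proof}
Take $v,\xi$ from Proposition \ref{prop:M}. The matrix $L:=-\diag(\xi)M\diag(v)$ has nonpositive off-diagonal entries and positive row and column sums. The matrix
\[
Z:=\diag(\xi_iv_i)^{-1/2}\,L\,\diag(\xi_iv_i)^{-1/2}
\]
is diagonally similar to $-M$, so it suffices to bound $\sum_i\int_0^\infty|(Ze^{-Zt})_{ii}|\,dt$. Its symmetric part $S$ is positive definite, because $L+L^T$ is strictly diagonally dominant. Write
\[
Z=S^{1/2}(I+\ii H_0)S^{1/2}
\]
with $H_0$ Hermitian. We compare $Z$ with $S$ in the frequency domain.

\smallskip\noindent\textbf{Step 1: the size of $H_0$.} By the directed matrix-tree theorem \cite{Chaiken}, the determinant of an $n\times n$ matrix is a homogeneous polynomial of degree $n$, with nonnegative coefficients, in the row sums and the negatives of the off-diagonal entries. Put $L_\pm:=(L\pm L^T)/2$. The value of each of these variables at $L_-$ is bounded in modulus by its value at $L_+$. Hence, for $\theta\ge0$,
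\[
|\det(I+\ii\theta H_0)|=\frac{|\det(L_++\theta L_-)|}{\det L_+}\le(1+\theta)^n\le e^{n\theta}.
\]
Let $\sigma_1\ge\cdots\ge\sigma_n$ be the singular values of $H_0$. The left-hand side equals $\prod_k(1+\theta^2\sigma_k^2)^{1/2}$. If $\sigma_k>0$, the choice $\theta=1/\sigma_k$ gives $2^{k/2}\le e^{n/\sigma_k}$. Thus $\sigma_k\le3n/k$, and
\begin{equation}\label{eq:H0}
\|H_0\|_2\le3n,\qquad\|H_0\|_*\lesssim n\log(2n).
\end{equation}

\smallskip\noindent\textbf{Step 2: a trace inequality.} For $\omega>0$, put $P:=S^{-1}$, $H:=H_0+\omega P$ and
\[
G:=\ii\omega(\ii\omega I+Z)^{-1}=\ii\omega P^{1/2}(I+\ii H)^{-1}P^{1/2},\qquad\Psi:=\|G\|_F^2-\operatorname{Re}\tr G .
\]
Work in an orthonormal eigenbasis of $H$, and write its eigenvalues as $\tan\phi_k$ with $|\phi_k|<\pi/2$. Then
\begin{align*}
\|G\|_F^2&=\omega^2\tr\big[P(I+\ii H)^{-1}P(I-\ii H)^{-1}\big]\le\omega^2\sum_{k,l}|P_{kl}|^2\cos\phi_k\cos\phi_l,\\
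\operatorname{Re}\tr G&=\omega\sum_kP_{kk}\sin\phi_k\cos\phi_k .
\end{align*}
By the Daleckii--Krein formula \cite[Chapter V]{Bhatia}, the entries of $\frac{d}{d\omega}\arctan H$ are $d_{kl}P_{kl}$, where $d_{kl}$ is the divided difference
\[
d_{kl}=\frac{\phi_k-\phi_l}{\tan\phi_k-\tan\phi_l}=\frac{\phi_k-\phi_l}{\sin(\phi_k-\phi_l)}\cos\phi_k\cos\phi_l\ge\cos\phi_k\cos\phi_l .
\]
Here $d_{kl}=\cos^2\phi_k$ if $\phi_k=\phi_l$. Since $-H_0=\omega P-H$, it follows that
\[
-\frac{d}{d\omega}\tr(H_0\arctan H)=\omega\sum_{k,l}d_{kl}|P_{kl}|^2-\sum_kP_{kk}\sin\phi_k\cos\phi_k\ge\frac{\Psi}{\omega}.
\]
As $\|\arctan H\|_2\le\pi/2$, we conclude that
\begin{equation}\label{eq:Psi}
\int_{\omega_1}^{\omega_2}\Psi\,\frac{d\omega}{\omega}\le\pi\|H_0\|_*\qquad\text{for all }0<\omega_1<\omega_2<\infty .
\end{equation}

\smallskip\noindent\textbf{Step 3: comparison with the symmetric part.} Put $G_0:=\ii\omega(\ii\omega I+S)^{-1}$ and $\Delta:=G-G_0$. Suppose that $b=(\ii\omega I+Z)z$ has Euclidean norm one. The real and imaginary parts of $z^*b$, together with \eqref{eq:H0}, give $\|S^{1/2}z\|_2^2\le\|z\|_2$ and $\omega\|z\|_2^2\le(1+3n)\|z\|_2$. Therefore
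\[
\|G\|_2\le4n,\qquad\big\|\sqrt\omega\,S^{1/2}(\ii\omega I+Z)^{-1}\big\|_2\le2\sqrt n .
\]
The resolvent identity reads
\[
\Delta=\big[\sqrt\omega\,(\ii\omega I+S)^{-1}S^{1/2}\big]\,H_0\,\big[\sqrt\omega\,S^{1/2}(\ii\omega I+Z)^{-1}\big].
\]
Use now an orthonormal eigenbasis of $S$, with eigenvalues $s_k$. The Euclidean norm $\rho_k$ of row $k$ of $\Delta$ is at most $\psi_k:=6n^{3/2}\min\{\omega/s_k,s_k/\omega\}^{1/2}$. The function $\nu:=\sum_k\min\{1,\psi_k\}$ satisfies $\int_0^\infty\nu\,d\omega/\omega\lesssim n\log(2n)$. Since $\rho\le\rho^2/2+\min\{1,\rho\}$ for $\rho\ge0$,
\[
\|\Delta\|_*\le\sum_k\rho_k\le\tfrac12\|\Delta\|_F^2+\nu .
\]
Moreover, $\|G_0\|_F^2=\operatorname{Re}\tr G_0$ and $I-2G_0$ is unitary. Hence
\[
\Psi=\|\Delta\|_F^2-\operatorname{Re}\tr\big[(I-2G_0)^*\Delta\big]\ge\|\Delta\|_F^2-\|\Delta\|_*\ge\tfrac12\|\Delta\|_F^2-\nu .
\]
With \eqref{eq:H0} and \eqref{eq:Psi}, these inequalities give $\int_0^\infty(\|\Delta\|_F^2+\|\Delta\|_*)\,d\omega/\omega\lesssim n\log(2n)$.

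Let $\partial:=\omega\,d/d\omega$. We have $\partial G=G-G^2$ and $\partial^2G=(I-2G)\partial G$, and the same identities hold for $G_0$. In particular, $\partial\Delta=\Delta-G_0\Delta-\Delta G_0-\Delta^2$. Since $\|G_0\|_2\le1$ and $\|\partial G_0\|_*\le\nu$, we get
\[
\|\partial\Delta\|_*\le3\|\Delta\|_*+\|\Delta\|_F^2,\qquad\|\partial^2\Delta\|_*\le9n\|\partial\Delta\|_*+10n\nu .
\]
Consequently,
\begin{equation}\label{eq:Delta}
\int_0^\infty\Big(\|\Delta\|_*+\|\partial\Delta\|_*+\frac1n\|\partial^2\Delta\|_*\Big)\frac{d\omega}{\omega}\lesssim n\log(2n).
\end{equation}
The same bound holds for negative frequencies, by complex conjugation.

\smallskip\noindent\textbf{Step 4: return to the time domain.} In the original basis, $\Delta_{ii}$ is the Fourier transform of $q_i(t):=(Se^{-St}-Ze^{-Zt})_{ii}$, extended by zero to $t<0$. Take a smooth function $\chi$ supported in $\{1/2\le|\omega|\le2\}$ with $\sum_{l\in\mathbb Z}\chi(2^{-l}\omega)=1$ for $\omega\ne0$. Let $q_{il}$ have Fourier transform $\chi(2^{-l}\omega)\Delta_{ii}(\omega)$, so that $q_i=\sum_lq_{il}$ in $L_2$. Put
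\[
\alpha_{il}:=\int_{2^{l-1}\le|\omega|\le2^{l+1}}\Big(|\Delta_{ii}|+|\partial\Delta_{ii}|+\frac1n|\partial^2\Delta_{ii}|\Big)\frac{d\omega}{|\omega|}.
\]
Integrating by parts zero, one and two times in the inversion formula gives
\[
|q_{il}(t)|\lesssim\alpha_{il}\min\{2^l,\ |t|^{-1},\ n2^{-l}t^{-2}\},\qquad\text{so}\qquad\int_{\mathbb R}|q_{il}|\lesssim\alpha_{il}\log(2n).
\]
The moduli of the diagonal entries of a matrix sum to at most its norm $\|\cdot\|_*$. Hence \eqref{eq:Delta} gives $\sum_{i,l}\alpha_{il}\lesssim n\log(2n)$, and so $\sum_i\int|q_i|\lesssim n\log^2(2n)$. Finally, the diagonal entries of $Se^{-St}$ are nonnegative and each has integral one.
\end{proof}

The order $n$ is necessary in Proposition \ref{prop:var}, as $M=-I$ shows.

\begin{proposition}\label{prop:small}
If $\beta\Lambda_n<1$, then the $L_1$-gain of $\mathcal G_{oj}$ is at most $(1-\beta\Lambda_n)^{-1}W_{oj}$.
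\end{proposition}
\begin{proof}
Put $\ell_i:=1+\int_0^\infty|(Me^{Mt})_{ii}|\,dt$, which is the $L_1$-gain of $[s(sI-M)^{-1}]_{ii}$. Let $k\ne i$ and let $\cS$ be the complement of $\{i\}$. Block inversion gives
\[
[(sI-M)^{-1}]_{ik}=[(sI-M)^{-1}]_{ii}\sum_{l\in\cS}M_{il}[(sI-M_\cS)^{-1}]_{lk}.
\]
The sum has a nonnegative impulse response, whose integral is $W_{ik}/W_{ii}$ as one sees at $s=0$. So, for all $i$ and $k$, entry $(i,k)$ of $s(sI-M)^{-1}$ has $L_1$-gain at most $\ell_iW_{ik}/W_{ii}$. Propositions \ref{prop:M}(ii) and \ref{prop:var} give $\sum_iw_i\ell_iW_{ik}/W_{ii}\le\Lambda_nw_k$. Hence the solution of $\dot x=Mx+g$, $x(0)=0$, satisfies
\begin{equation}\label{eq:maxreg}
w^T\int_0^\infty|\dot x|\,dt\le\Lambda_n\,w^T\int_0^\infty|g|\,dt .
\end{equation}

Now let $x$ solve \eqref{eq:red} with zero initial data and $0\le f\in L_1$. Proposition \ref{prop:L1} shows that $x^\tau\in L_1$, and so $x,\dot x\in L_1$. Put
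\[
d:=x^\tau-x,\qquad U:=w^T\int_0^\infty f\,dt,\qquad V:=w^T\int_0^\infty|\dot x|\,dt .
\]
From $|d_j(t)|\le\int_{t-\beta/a_j}^t|\dot x_j|$ we get $w^TD\int|d|\le\beta V$. We have $\dot x=Mx+Bd+f$ and $w^TB\le w^TD$, so \eqref{eq:maxreg} gives $V\le\Lambda_n(\beta V+U)$. Finally, $\int x=W\int(Bd+f)$, and \eqref{eq:balance} yields
\[
\int_0^\infty x_o^\tau\,dt=w^TD\int_0^\infty d\,dt+U\le\beta V+U\le\frac{U}{1-\beta\Lambda_n}.
\]
Taking $f$ supported on the $j$-th entry completes the proof.
\end{proof}

\subsection{$L_p$ analysis}

\begin{theorem}\label{th:main}
Assume that \eqref{eq:sys} is positive and stable, with $n$ states and normalized delay $\beta$. Let $\kappa$ be any of the following numbers:
\begin{enumerate}[(i)]
\item $(1+\beta)(2+\beta)^{n-1}$;
\item $(1+\beta)\tr W/\min_jW_{jj}$;
\item $(1-\beta\Lambda_n)^{-1}$, provided that $\beta\Lambda_n<1$, where $\Lambda_n=c_0n\log^2(2n)$.
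\end{enumerate}
Then, for every $p\in[1,\infty]$,
\begin{equation}\label{eq:main}
\|\widehat\Sigma(0)\|_p\le\gamma_p\le\big\|\kappa^{1/p}CWE_u+F_u\big\|_p\le\kappa^{1/p}\|\widehat\Sigma(0)\|_p .
\end{equation}
\end{theorem}
\begin{proof}
For the first inequality, take zero delays and an input that is constant on $[0,T]$ and zero afterwards, and let $T\to\infty$.

The constant $We_j$ solves \eqref{eq:red} with $f=e_j$. By comparison, $(\mathcal G_{ij}1)(t)\le W_{ij}$ for all $t$. For $p<\infty$ and $f_j\ge0$, H\"older's inequality then gives
\[
(\mathcal G_{ij}f_j)^p\le W_{ij}^{p-1}\,\mathcal G_{ij}(f_j^p).
\]
Integrate this and use Propositions \ref{prop:L1} and \ref{prop:small}. The $L_p$-gain of $\mathcal G_{ij}$ is at most $\kappa^{1/p}W_{ij}$, for every $p\in[1,\infty]$ and every choice of $\tau$. By Proposition \ref{prop:red} and the triangle inequality,
\begin{equation}\label{eq:entrywise}
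\|y_k\|_{L_p}\le\sum_l\big(\kappa^{1/p}CWE_u+F_u\big)_{kl}\,\|u_l\|_{L_p}.
\end{equation}
Taking the $p$-norm over $k$ gives the second inequality. The third holds because $\kappa\ge1$ and the matrices are nonnegative.
\end{proof}

For $p=\infty$ we recover the known insensitivity to delays. For $p=1$, inequality \eqref{eq:entrywise} is an integral linear constraint in the sense of \cite{Briat13}, valid without a rate bound. A certificate of performance $\gamma$ for constant delays, such as the linear and semidefinite programs of \cite{Briat}, now certifies performance $\kappa^{1/p}\gamma$ for all admissible delays.

The theorem also applies to design. Consider a family of controllers whose closed loops are positive and stable, with $n$ states and normalized delay at most $\beta$. A controller that minimizes the static gain is within a factor $(2+\beta)^{n/p}$ of the best worst-case gain in that family.

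Statement (ii) shows that an exponential loss requires very unequal numbers $W_{jj}$. If they are all equal, as in a circulant network, one may take $\kappa=n(1+\beta)$.

\begin{remark}
The restriction to retarded systems is essential. In the difference equation $x(t)=bx(t-h(t))+u(t)$ with $0<b<1$, a delay growing at a rate close to one stretches a short pulse by an arbitrarily large factor. The worst-case gain is then infinite for every $p<\infty$.
\end{remark}

\section{Tightness of the performance bounds}\label{sec:lower}

\subsection{A block that fills quickly and empties slowly}

Fix $\beta>0$ and $\eta\in(0,1]$, and put $\ell:=\beta/\eta$. For $0<\mu<1$, consider the block
\begin{equation}\label{eq:block}
\dot x_j(t)=-x_j(t)+(1-\mu)x_j(t-h(t))+\mu x_{j-1}(t),\qquad j=1,\ldots,d,
\end{equation}
with input $x_0$, output $x_d$ and $0\le h\le\beta$. It is positive and stable, its static gain is one, and its normalized delay is $\beta$. Let
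\[
Q_j(s):=e^{-s}\sum_{k<j}\frac{s^k}{k!},\qquad Q_0:=0 .
\]
Thus $Q_j$ is the tail function of a sum of $j$ independent standard exponential variables.

\begin{proposition}\label{prop:block}
Let $1<r<1+\beta$ and $0<\delta<1$. There is $\mu_0\in(0,\delta/\ell]$ such that the following holds for all $\mu\le\mu_0$. Suppose that $x_0,\ldots,x_d\ge0$ satisfy \eqref{eq:block}, that $x_j(T)\ge\alpha\ge0$ for $j=1,\ldots,d$, and that $h(t)=\min\{\eta(t-T),\beta\}$ on $[T,T']$. Then
\[
x_d(t)\ge(1-\delta)\,\alpha\,Q_d\big(\delta+\mu(t-T)/r\big),\qquad t\in[T,T'].
\]
\end{proposition}
\begin{proof}
On $[T,T']$ we have $t-h(t)\ge T$, and the nonincreasing function $\alpha e^{-\mu(t-T)}$ is a subsolution of each equation in \eqref{eq:block}. Hence $x_j\ge(1-\delta)\alpha$ up to time $T+\ell$. After that time $h=\beta$, and it suffices to check that the functions $(1-\delta)\alpha Q_j(s)$, with $s=\delta+\mu(t-T)/r$, form a subsolution.

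Put $\varphi_j:=Q_j-Q_{j-1}=-Q_j'$. The subsolution inequality is
\[
\frac\mu r(r-1)\varphi_j(s)\le(1-\mu)\int_{s-\mu\beta/r}^s\varphi_j(\sigma)\,d\sigma,
\]
where $s-\mu\beta/r\ge\delta$ because $\ell\ge\beta$. On $[\delta,\infty)$ we have $\varphi_j'/\varphi_j\le d/\delta$. The inequality therefore holds as soon as $r-1\le(1-\mu)\beta e^{-d\mu\beta/\delta}$, which is true for small $\mu$.
\end{proof}

\subsection{The largest possible degradation}

Let $R_p(n,\beta)$ be the supremum of $\gamma_p/\|\widehat\Sigma(0)\|_p$ over all stable positive systems \eqref{eq:sys} with $n$ states, nonzero static gain and normalized delay at most $\beta$.

\begin{theorem}\label{th:lower}
Let $\beta>0$ and $1\le p<\infty$. Then the following statements hold:
\begin{enumerate}[(i)]
\item $(1+\beta)^n\le R_1(n,\beta)\le(1+\beta)(2+\beta)^{n-1}$. If $\beta\Lambda_n<1$, then also $R_1(n,\beta)\le(1-\beta\Lambda_n)^{-1}$.
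\item $4^{-n}(1+\beta)^{n/p}\le R_p(n,\beta)\le(2+\beta)^{n/p}$.
\item There are $q>1$ and an integer $d$, depending only on $p$ and $\beta$, such that $R_p(n,\beta)\ge q^{\lfloor n/d\rfloor}$ for all $n$.
\end{enumerate}
The lower bounds remain valid for single-input single-output systems with two $\eta$-Lipschitz delays, for any fixed $\eta>0$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{th:main}. For the lower bounds we may assume $\eta\le1$. Fix $r$ and $\delta$ as in Proposition \ref{prop:block}. Connect $K=\lfloor n/d\rfloor$ blocks \eqref{eq:block} in series, with parameters $\mu_1,\ldots,\mu_K\le\mu_0$. Add decoupled stable states to reach dimension $n$. The case $K=0$ is trivial. Let $y_k$ be the output of block $k$, with $y_0=u$ and $y=y_K$. The static gain is one.

We shall choose times $0=T_0<T_1<\cdots<T_{K+1}$ with gaps larger than $\ell$. Put $I_k:=[T_k+\ell,T_{k+1}]$, and let $u$ be the indicator function of $I_0$. The odd blocks share one delay and the even blocks share another. Both delays start at zero. For each $k$, the delay of block $k$ rises linearly to $\beta$ on $[T_k,T_k+\ell]$ and returns linearly to zero on $[T_{k+1},T_{k+1}+\ell]$. The delays are constant elsewhere. Thus block $k$ has zero delay on $I_{k-1}$, where it obeys $\dot x_j=\mu_k(x_{j-1}-x_j)$. Proposition \ref{prop:block} applies to it on $[T_k,T_{k+1}]$.

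\smallskip\noindent\textbf{Proof of statement (i).} Take $d=1$. Then $y_k(T_k)\ge\mu_ke^{-\mu_kT_k}\int_{I_{k-1}}y_{k-1}$, and Proposition \ref{prop:block} gives
\[
\int_{I_k}y_k\ge r(1-\delta)e^{-\delta}e^{-\mu_kT_k}\Big(e^{-\mu_k\ell/r}-e^{-\mu_k(T_{k+1}-T_k)/r}\Big)\int_{I_{k-1}}y_{k-1}.
\]
Given $T_k$, choose $\mu_k$ small and then $T_{k+1}$ large, so that the factor on the right is at least $r(1-\delta)^3$. The gain is then at least $r^n(1-\delta)^{3n}$. Let $r\to1+\beta$ and $\delta\to0$.

\smallskip\noindent\textbf{Proof of statements (ii) and (iii).} Fix $s_1,s_2>0$, and set
\[
\mu_k:=s_1/|I_{k-1}|,\qquad|I_k|:=r(s_2/s_1)|I_{k-1}|,
\]
with $|I_0|$ so large that all $\mu_k\le\mu_0$. Suppose that $y_{k-1}\ge\alpha$ on $I_{k-1}$. At time $T_k$, state $j$ of block $k$ is then at least $\alpha(1-Q_j(s_1))\ge\alpha(1-Q_d(s_1))$. By Proposition \ref{prop:block} and $\mu_k\ell\le\delta$,
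\[
y_k\ge\alpha(1-\delta)(1-Q_d(s_1))\,Q_d(s_2+2\delta)\qquad\text{on }I_k .
\]
Iterate this estimate, take the $L_p$-norm of $y_K$ on $I_K$, and let $r\to1+\beta$ and $\delta\to0$. We obtain $R_p(n,\beta)\ge q^K$, where
\[
q:=(1-Q_d(s_1))\,Q_d(s_2)\,\big((1+\beta)s_2/s_1\big)^{1/p}.
\]
The choice $d=1$, $s_1=s_2=\log2$ gives (ii). For (iii), fix $\theta\in(0,1)$ with $(1+\beta)(1-\theta)>1+\theta$, and take $s_1=(1+\theta)d$ and $s_2=(1-\theta)d$. By the law of large numbers, the first two factors of $q$ tend to one as $d\to\infty$. Hence $q>1$ for large $d$.
\end{proof}

For fixed $n$, statement (i) gives $R_1(n,\beta)\sim\beta^n$ as $\beta\to\infty$. For $\beta\ge1$, it determines $\log R_1$ up to the factor $\log3/\log2$. It also shows that $R_1\to1$ when $\beta n\log^2(2n)\to0$, whereas $R_1\to\infty$ when $\beta n\to\infty$. All of these conclusions persist under any positive rate bound on the delays.

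\section{Complexity of the performance analysis}\label{sec:hard}

One may hope that a larger convex program would estimate the gain of a given system much better than the static gain does. The next result rules this out for $p=1$, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:hard}
Fix $\delta\in(0,1)$. Consider stable positive single-input single-output systems \eqref{eq:sys} with $\beta\le n$, whose matrices and delay bounds $\bar h_1,\ldots,\bar h_N$ are rational and written in binary. It is NP-hard to compute a number $\hat\gamma$ such that $\gamma_1\le\hat\gamma\le2^{n^{1-\delta}}\gamma_1$.
\end{theorem}
\begin{proof}
We encode satisfiability by products of nonnegative matrices, as in \cite{Papadimitriou,Tsitsiklis}, and let the delays choose the factors.

\smallskip\noindent\textbf{The matrices.} Take a formula in conjunctive normal form. After padding, it has $m\ge2$ clauses and $m$ variables. Let $\mathrm{opt}$ be the largest fraction of clauses that an assignment satisfies. On $\mathbb R^{m+1}$, let $P_l^+$ send $e_c$ to $e_{m+1}$ if setting variable $l$ to true satisfies clause $c$, and let it fix all other basis vectors. Define $P_l^-$ in the same way for the value false. Put $b:=\frac1m\sum_{c\le m}e_c$. Replace $P_m^\pm$ by $be_{m+1}^TP_m^\pm$, and extend the sequence periodically to $l=1,\ldots,K$, where $K:=rm$ and the integer $r$ is chosen below. Define
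\[
V_{K+1}(z):=\mathds 1^Tz,\qquad V_l(z):=\max\{V_{l+1}(P_l^+z),\,V_{l+1}(P_l^-z)\}.
\]
Each $V_l$ is a maximum of linear forms with nonnegative coefficients, and $V_1(b)=\mathrm{opt}^r$.

\smallskip\noindent\textbf{The system.} Put $\epsilon:=1/(20m^2)$, $\omega_l:=\epsilon^{5l}$ and $\bar h_l:=\epsilon^{-3}/\omega_l$. Stage $l$ has states $x_l^\pm\in\mathbb R^{m+1}$ and equations
\begin{gather*}
\dot x_l^+=\omega_l(u_l-x_l^+),\qquad\dot x_l^-=\omega_l(x_l^+-\epsilon^2x_l^-),\\
u_{l+1}(t)=\epsilon^3\big[P_l^+x_l^+(t-h_l(t))+P_l^-x_l^-(t-h_l(t))\big].
\end{gather*}
Set $u_1=bu$ and $y=\mathds 1^Tu_{K+1}$. This is a stable positive system of the form \eqref{eq:sys}, with $n=2(m+1)K$ and $\beta=\epsilon^{-3}$. The impulse response from $u_l$ to $x_l^\pm$ is $\omega_lk_\pm(\omega_lt)I$, where
\[
k_+(t)=e^{-t},\qquad k_-(t)=\frac{e^{-\epsilon^2t}-e^{-t}}{1-\epsilon^2}\qquad(t\ge0),
\]
and $k_\pm(t)=0$ for $t<0$. The sum $k:=k_++k_-$ is nonincreasing on $[0,\infty)$, with $k(0)=1$ and $\int k=1+\epsilon^{-2}$.

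\smallskip\noindent\textbf{Upper bound on the gain.} For $u\ge0$, sublinearity gives
\[
V_{l+1}(u_{l+1}(t))\le\epsilon^3\int_0^t\omega_lk\big(\omega_l(t-h_l(t)-s)\big)\,V_l(u_l(s))\,ds .
\]
For each $s$, the integral of the kernel over $t$ is at most $\omega_l\bar h_l+\int k$, by the monotonicity of $k$. Also $\epsilon^3(\epsilon^{-3}+1+\epsilon^{-2})\le1+2\epsilon$. Hence $\gamma_1\le(1+2\epsilon)^K\,\mathrm{opt}^r$.

\smallskip\noindent\textbf{Lower bound on the gain.} Put $t_+:=\epsilon$ and $t_-:=1/\epsilon$. Using $e^{1-1/\epsilon}\le\epsilon$, we have $k_\pm\ge1-2\epsilon$ on $[t_\pm-\epsilon,t_\pm]$. Suppose that $u_l\ge0$ and $\int_0^{\epsilon/\omega_l}u_l\ge z$, and choose a sign. Then $x_l^\pm(t_\pm/\omega_l)\ge(1-2\epsilon)\omega_lz$. Hold this value for a time $\bar h_l$, by taking $h_l(t)=t-t_\pm/\omega_l$. The hold ends before $\epsilon^{-4}/\omega_l=\epsilon/\omega_{l+1}$, so
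\[
\int_0^{\epsilon/\omega_{l+1}}u_{l+1}\ge(1-2\epsilon)P_l^\pm z .
\]
Start from an input supported in $[0,\epsilon/\omega_1]$ and choose the best signs. This gives $\gamma_1\ge(1-2\epsilon)^K\,\mathrm{opt}^r$.

\smallskip\noindent\textbf{The gap.} If the formula is satisfiable, then $\gamma_1\ge e^{-4\epsilon K}=e^{-0.2r/m}$. Otherwise $\mathrm{opt}\le1-1/m$ and $\gamma_1\le e^{-0.9r/m}$. The ratio of these bounds exceeds $2^{r/m}$. Take $r=m^a$, where the integer $a$ depends only on $\delta$ and is so large that $r/m>n^{1-\delta}$ and $\beta\le n$. The system has polynomial bit size, and $\hat\gamma$ decides satisfiability.
\end{proof}

On the same class of systems, Theorem \ref{th:main} approximates $\gamma_1$ within a factor $(n+2)^n$ by solving one linear system.

\section{Conclusion}

For stable retarded positive systems with bounded delays, the static gain controls every $L_p$-gain, however fast the delays vary and however small the stability margin is. For finite $p$, the price is a factor that is exponential in the number of states. This loss occurs in actual systems. For $p=1$, no polynomial-time analysis can reduce the uncertainty to $2^{n^{1-\delta}}$ unless $\mathrm P=\mathrm{NP}$.

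Some gaps remain. The exact value of $R_1(n,\beta)$ has not been determined. Our bounds on $\log R_1$ match up to a constant factor for $\beta\ge1$, and up to a factor $O(\log^2(2n))$ for $\beta\le1/(2\Lambda_n)$, but they can be far apart in between. The hardness result has been proved only for $p=1$.

\end{document}
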